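# Online Packing with Stochastic Signals: A Capacity Threshold for Near-Optimality in Adversarial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic signal announces an optimal item at a random earlier time without identifying it. For a single choice among $n$ adversarially ordered items, $\alpha$-power signals are known to give a constant guarantee only when $\alpha=\Omega(n)$. We show that far weaker signals suffice for online resource allocation. Each resource receives signals, with a known law, from the items that use it in an optimal solution. Values per unit of consumption lie in a fixed range $[1,U]$.

For $1\le\alpha\le n^{1-\Omega(1)}$, we locate the critical capacity at $B\asymp\sqrt{n\log n/\alpha}$. Above this order, an efficient deterministic policy is $(1-o(1))$-competitive for online packing against an oblivious adversary. This covers $B$-matching and AdWords, even with uniform signals ($\alpha=1$). Below this order, the optimal ratio for selecting $B$ items tends to $1/(1+\ln U)$, its value without signals.

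For capacities between the threshold and $(n/\alpha)^{4/7}$, we also determine the optimal relative loss up to logarithmic factors. It is $(n/\alpha B^2)^{1/3}$ for selecting $B$ items. It is $(n/\alpha B^2)^{1/6}$ for matching and general packing, when the adversary chooses among optimal solutions.

## 1 Introduction

Online resource allocation depends heavily on the arrival order. In random order, large capacities permit competitive ratios close to 1 (Devanur & Hayes, 2009; Agrawal et al., 2014; Kesselheim et al., 2014). In adversarial order they do not. The limit is $1-1/e$ for $B$-matching and AdWords (Kalyanasundaram & Pruhs, 2000; Mehta et al., 2007), and $1/(1+\ln U)$ for selecting items with values in $[1,U]$ (Ball & Queyranne, 2009). Learning-augmented algorithms pass such limits using predicted weights or assignments (Lattanzi et al., 2020; Spaeh & Ene, 2023).

*The Secretary Problem with a Stochastic Signal* (Anonymous, 2026; see also Eberle & Lindermayr, 2026) considers advice that consists of a time alone. The best item sends one signal no later than its arrival, and a parameter $\alpha$ controls how late the signal tends to be. In random order, a uniform signal ($\alpha=1$) lifts the success probability from $1/e$ to $1/2$. In adversarial order, the success probability vanishes unless $\alpha=\Omega(n)$, at which point the signal hits the best item exactly with constant probability. That work leaves richer constraints open.

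These results suggest that imprecise timing needs random order to be useful. We therefore ask: *Can imprecise timing signals take the place of random order?*

We give each resource its own stream of signals. An item that uses the resource in an optimal solution announces itself at a random earlier time, and the signal reveals neither the item nor its value. Write $\Lambda=n/\alpha$ for the scale of the lead times. For bounded values and $1\le\alpha\le n^{1-\Omega(1)}$, the answer depends on how the smallest capacity $B$ compares with $\sqrt{\Lambda\log n}$.

- **Near-optimality above the threshold.** If $B\gg\sqrt{\Lambda\log n}$, one policy is $(1-o(1))$-competitive for online packing in adversarial order, with any number of resources.
- **No gain below the threshold.** If $B\ll\sqrt{\Lambda\log n}$, signals do not improve the limiting ratio for selecting $B$ items.
- **Optimal exponents.** From the threshold up to $B=\Lambda^{4/7}$, the loss is $(\Lambda/B^2)^{1/3}$ for selection and $(\Lambda/B^2)^{1/6}$ for packing, up to logarithmic factors.

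A uniform signal typically precedes its item by a constant fraction of the elapsed time, so individual signals say little. Their *current rate*, however, reveals how many announced items have yet to arrive. The policy can thus estimate how much the optimum has already consumed, and follow it.

### 1.1 Model and detailed results

There are $m$ resources with capacities $B_j\ge B$, and $n\ge2$ items, where $1\le B\le n$. Item $t$ arrives at time $t$ with a finite, possibly empty, set of options. An option has a value $v$ and a nonzero consumption vector $a\in[0,1]^m$ satisfying
$$\|a\|_1\le v\le U\min_{j:a_j>0}a_j. \tag{1}$$
In particular, it uses at most $U$ resources. The policy irrevocably takes at most one option per item and must respect all capacities. Three special cases are:

- **$B$-selection:** there is one resource of integer capacity $B$, and each item has at most one option, with $a=1$ and $v\in[1,U]$.
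- **$B$-matching:** all capacities equal the integer $B$, and an option uses one unit of one resource and has value 1.
- **AdWords:** an option uses one resource, and its value equals its consumption.

An oblivious adversary fixes the instance and an optimal solution $(v_t^\star,a_t^\star)_{t\in[n]}$ of value $\mathrm{OPT}$, with $(0,0)$ for rejected items. Independently for each item $i$ and resource $j$, a signal is sent to $j$ with probability $a^\star_{ij}$. In selection and matching, each optimal item therefore sends exactly one signal. The signal's time $S\in[i]$ has the *$\alpha$-power law*
$$\mathbb P[S\le s]=(s/i)^\alpha .$$
Before deciding at time $t$, the policy sees how many signals each resource receives at $t$. It knows $n$, $\alpha$, $U$ and the capacities.

Let $\rho_{\rm pack}$, $\rho_{\rm sel}$ and $\rho_{\rm match}$ be the best worst-case values of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over randomized policies. Throughout, we use
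$$\Lambda:=\frac n\alpha,\qquad \ell:=\ln(2Un^3),\qquad \xi:=\max\left\{\Big(\frac{\Lambda\ell}{B^2}\Big)^{1/3},\Big(\frac{\ell}{B}\Big)^{1/2}\right\}. \tag{2}$$

**Estimating the optimum's consumption (Section 2).** With high probability, the signals determine the optimum's past consumption of each resource $j$, at all times, to within $7\xi B_j$ (Lemma 1).

**Adversarial order: policies (Section 3).** For small $\xi$, general packing has loss $O(\sqrt\xi\log(U/\xi))$ (Theorem 2), and selection has loss $O(U\xi\log(U/\xi))$ (Theorem 4). The method also applies to load balancing (Corollary 3).

**Adversarial order: impossibility results (Section 4).** Theorem 6 and Corollary 7 establish the threshold, including its logarithm. Theorems 6 and 8 show that the exponents $1/3$ and $1/6$ cannot be improved.

**Further related work.** Stochastic signals have also been studied for scheduling (Cosson et al., 2026) and ski rental (Cardas et al., 2026). There, a signal carries information about the length of one job or one season. Here, many signals are superposed and their senders are unknown. Appendix A credits the techniques on which we build.

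## 2 Estimating the optimum's consumption

Let $C_j(t):=\sum_{i\le t}a^\star_{ij}$, and let $N_j(t)$ be the number of signals that resource $j$ has received by time $t$.

### 2.1 Uniform signals: warm-up

Consider $B$-selection with $\alpha=1$. The count $N(t)$ exceeds $C(t)$ by the number of optimal items that have signalled but not arrived. A future optimal item $i>t$ signals at each time $s\le t$ with the same probability $1/i$. Its chance of having signalled by time $t$ is thus $t/w$ times its chance of having signalled in the last $w$ steps. This factor does not depend on $i$, which suggests the estimate
$$\widehat C(t)=N(t)-\frac tw\big(N(t)-N(t-w)\big).$$
Only the $w$ most recent items cause bias, and the variance is $O(Bn/w)$. Taking $w\approx(Bn)^{1/3}$ gives an error of order $(Bn)^{1/3}$, which is $o(B)$ once $B\gg\sqrt n$.

### 2.2 Separable signal distributions

The same cancellation works for the separable laws considered by Anonymous (2026). Suppose that $\mathbb P[S\le s]=\Gamma_s/\Gamma_i$ for item $i$, where $\Gamma_0=0$ and the known weights $\Gamma_t>0$ satisfy
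$$\Gamma_{t-1}/\Gamma_t\le e^{-1/\Lambda}\qquad\text{for all }t\in[n]. \tag{3}$$
The $\alpha$-power law satisfies (3) with $\Gamma_t=t^\alpha$. All results of Sections 2 and 3 hold for any law and any $\Lambda$ satisfying (3).

For resource $j$ and time $t\ge1$, put $w:=\lceil\xi B_j\rceil$, $u:=\max\{t-w,0\}$ and $\theta:=1-\Gamma_u/\Gamma_t$. Define $\widehat C_j(0):=0$ and
$$\widehat C_j(t):=N_j(t)-\frac{N_j(t)-N_j(u)}{\theta}.$$

**Lemma 1.** *If $\xi\le1$, then with probability at least $1-1/n$,*
$$|\widehat C_j(t)-C_j(t)|\le7\xi B_j\qquad\text{for all }j\text{ and }t. \tag{4}$$

*Proof.* Fix $j$ and $t$. We have $\widehat C_j(t)=\sum_iX_i$ with independent summands. Here $X_i=0$ if item $i$ sends no signal to $j$, and otherwise
$$X_i=\mathbb 1\{S_i\le t\}-\theta^{-1}\mathbb 1\{u<S_i\le t\}.$$
There are three cases.

- If $i\le u$, then $\mathbb E X_i=a^\star_{ij}$.
- If $i>t$, then $\mathbb P[u<S_i\le t]=\theta\,\mathbb P[S_i\le t]$, so $\mathbb EX_i=0$.
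- If $u<i\le t$, then $\mathbb P[u<S_i\le t]=1-\Gamma_u/\Gamma_i\le\theta$, so $0\le\mathbb EX_i\le a^\star_{ij}$.

By (2), $\xi B_j\ge1$. The bias is therefore at most $w\le2\xi B_j$.

Each $X_i$ lies in an interval of length $1/\theta$. In all three cases $\mathbb P[u<S_i\le t]\le\theta$, so $\mathbb EX_i^2\le2a^\star_{ij}/\theta$. The total variance is thus at most $2B_j/\theta$. Condition (3) gives $1/\theta\le1+\Lambda/w$, and then (2) gives
$$\frac\ell\theta\le\ell+\frac{\Lambda\ell}{\xi B_j}\le2\xi^2B_j .$$
By Bernstein's inequality, except with probability $2e^{-\ell}$, the deviation from the mean is at most
$$\sqrt{4B_j\ell/\theta}+\frac{2\ell}{3\theta}\le5\xi B_j.$$
A resource unused by the optimum receives no signals and has no error. At most $Un$ resources are used, so a union bound gives failure probability at most $2Un^2e^{-\ell}=1/n$. □

## 3 Adversarial order: near-optimal policies

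### 3.1 General packing

The policy charges a high price for a resource whenever its own consumption runs ahead of the optimum's estimated consumption.

**Theorem 2.** *Suppose $\delta:=\sqrt\xi\le1$. There is a deterministic polynomial-time policy that, on every packing instance, has*
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\delta\big(12+8\ln(U/\delta)\big)\Big)\mathrm{OPT}.$$

*Proof.* Set $W_j:=8\delta B_j$ and $\varepsilon:=8\delta\ln(U/\delta)+8\delta^2$. The claim is vacuous unless $\varepsilon<1$. Let $L_j(t)$ be the policy's consumption through time $t$. At time $t$, it computes the prices
$$\pi_{tj}:=\delta\exp\left(\frac{L_j(t-1)-(1-\varepsilon)\widehat C_j(t-1)}{W_j}\right).$$
It chooses $(v_t,a_t)$ to maximize $v-\pi_t\cdot a$, where rejection counts as $(0,0)$. If this choice would violate a capacity, it rejects. We analyze the policy on the event (4).

*Step 1: No choice violates a capacity.* If the maximizer uses resource $j$, then $\pi_{tj}a_{tj}\le v_t\le Ua_{tj}$, so $\pi_{tj}\le U$. Using (4) and $1\le\xi B_j$, we get
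$$L_j(t-1)+1\le(1-\varepsilon)B_j+8\xi B_j+W_j\ln(U/\delta)=B_j .$$

*Step 2: Comparison with the optimum.* Define
$$P:=\sum_t\pi_t\cdot a_t,\qquad Q:=(1-\varepsilon)\sum_t\pi_t\cdot a_t^\star.$$
At each time, the maximum is nonnegative and is at least $v_t^\star-\pi_t\cdot a_t^\star$. Hence
$$P\le\mathrm{ALG},\qquad \mathrm{ALG}-P\ge(1-\varepsilon)\mathrm{OPT}-Q. \tag{5}$$

*Step 3: Bounding $Q$.* Let
$$D_j(t):=L_j(t)-(1-\varepsilon)C_j(t),\qquad \Phi(t):=\sum_j\delta W_je^{D_j(t)/W_j}.$$
In one step, $D_j$ moves by at most 1. Every $y$ between $D_j(t-1)$ and $D_j(t)$ is therefore within $8\xi B_j=\delta W_j$ of the numerator in $\pi_{tj}$. So $\delta e^{y/W_j}$ is within a factor $e^\delta$ of $\pi_{tj}$. The mean value theorem, summed over all resources and times, gives
$$\Phi(n)-\Phi(0)\le e^\delta P-e^{-\delta}Q.$$
On the other hand, $e^z\ge1+z$ and (1) give
$$\Phi(n)-\Phi(0)\ge\delta\sum_jD_j(n)\ge-\delta\sum_jC_j(n)\ge-\delta\,\mathrm{OPT}.$$
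Thus $Q\le e^{2\delta}P+\delta e^\delta\,\mathrm{OPT}$. Substituting into (5) yields
$$\mathrm{ALG}\ge e^{-2\delta}(1-\varepsilon-\delta e^\delta)\,\mathrm{OPT}\ge(1-\varepsilon-3\delta)\,\mathrm{OPT}.$$
Finally, (4) fails with probability at most $1/n\le\delta$, and $\varepsilon+4\delta\le\delta(12+8\ln(U/\delta))$. □

The proof uses only that the signalling solution is feasible. If the signals come from any other fixed feasible solution, the policy recovers the same fraction of that solution's value.

The method also handles makespan minimization, where without signals the competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

**Corollary 3.** *Suppose $n$ jobs with machine-dependent sizes in $(0,1]\cup\{\infty\}$ must be assigned online to $m$ machines. Signals come from a fixed schedule of makespan at most a known $B\in[1,n]$. Take $U=1$ in (2), and suppose $\delta=\sqrt\xi\le1/3$. Then a deterministic policy has makespan at most $(e^{2\delta}+16\delta\ln m)B$ with probability at least $1-1/n$.*

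### 3.2 Selection

With one resource and unit sizes, the optimum is described by a value threshold. Comparing our count with the optimum's tells us on which side of that threshold we are. Bisection then avoids the square root in Theorem 2.

**Theorem 4.** *If $\xi\le1/2$, a deterministic policy for $B$-selection has ratio $1-O(U\xi\log(U/\xi))$.*

Appendix B proves Corollary 3 and Theorem 4.

## 4 Adversarial order: limits of timing information

In this section, signals are $\alpha$-power with $\alpha\ge1$, and all asymptotics are for $\Lambda\to\infty$.

Let $t_0:=n-\lfloor\Lambda/2\rfloor$. The hard decisions take place in a *zone* $(t_0,t_0+T]$, where $T\le\Lambda/8$. Further optimal items sit in the *tail*, which consists of the last $\lfloor\Lambda/8\rfloor$ positions. Their signals provide background noise. The following lemma shows that this noise hides the positions of future zone items.

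**Lemma 5.** *Suppose a resource is used by $B$ optimal items of unit size. Of these, $F$ have fixed positions in the tail, and the rest lie in the zone. Let $b(s)$ count the zone items at positions at least $s$, and put $p:=T/\Lambda$. Up to total variation distance*
$$O\big(Bp^2+Bp/\sqrt{1+F}\big),$$
*the signals through time $t_0+T$ consist of the following independent parts:*

1. *the signals through time $t_0$, with a law that does not depend on the positions of the zone items;*
2. *for each time $s$ in the zone, a Poisson number of signals with mean $h_s(K+b(s))$.*

*The numbers $0<h_s\le4/\Lambda$ and $K\ge F/2$ do not depend on the positions of the zone items.*

We call this description the *Poisson model*. The lemma and both theorems below are proved in Appendix C.

### 4.1 Selection and the capacity threshold

**Theorem 6.** *Fix $U>1$.*

1. *If $B=o(\sqrt{\Lambda\ln\Lambda})$, then $\rho_{\rm sel}\to1/(1+\ln U)$.*
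2. *If $\sqrt{\Lambda\ln\Lambda}\le B\le\Lambda^{4/7}$, then $1-\rho_{\rm sel}=\Omega_U\big((\Lambda\ln\Lambda/B^2)^{1/3}\big)$.*

In the hard instance, values rise and then stop at an unknown time. The signal rate falls during the final block of items. If that block is short, many earlier blocks show a similar fall by chance. These false alarms account for the logarithm.

**Corollary 7.** *Fix $U>1$ and $\gamma>0$, and let $1\le\alpha\le n^{1-\gamma}$ with $n\to\infty$.*

1. *If $B/\sqrt{n\ln n/\alpha}\to\infty$, then $\rho_{\rm pack}\to1$.*
2. *If $B/\sqrt{n\ln n/\alpha}\to0$ and $B$ is an integer, then $\rho_{\rm pack}\le\rho_{\rm sel}\to1/(1+\ln U)$.*

*Proof.* Here $\Lambda\ge n^\gamma$, so both $\ell$ and $\ln\Lambda$ are $\Theta(\ln n)$. In the first case $\xi\to0$, and Theorem 2 applies. The second case is Theorem 6. □

### 4.2 Many resources versus one

Theorem 2 loses roughly the square root of the estimation error. This is necessary even without weights.

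**Theorem 8.** *If $\sqrt\Lambda\le B\le\Lambda^{4/7}$, then*
$$1-\rho_{\rm match}=\Omega\left(\frac{(\Lambda/B^2)^{1/6}}{\sqrt{\ln\Lambda}}\right).$$

The adversary offers batches of about $(B\Lambda)^{1/3}$ items to pairs of resources. Each batch ends before the signals reliably show which resource should receive it. The pairs are chosen so that earlier errors cannot be corrected, and the errors accumulate like a random walk.

For $\alpha\le n^{1-\gamma}$ and $B\le\Lambda^{4/7}$, the first term in the definition of $\xi$ dominates. Between the threshold and $\Lambda^{4/7}$, Theorems 4 and 6 therefore match up to logarithmic factors, as do Theorems 2 and 8.

## 5 Discussion and Limitations

Our policies assume an oblivious adversary, bounded values per unit of consumption, and independent signals with a known law. With several resources, they must know which resource receives each signal. We prove no guarantee for corrupted signals or a misspecified law. The constants are not optimized, so the results should be read asymptotically.

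The impossibility results require $\alpha\ge1$ and $n/\alpha\to\infty$, and the exponents are shown to be optimal only for $B\le\Lambda^{4/7}$. Theorem 8 uses the adversary's freedom to choose among optimal solutions, whereas Theorem 6 does not need it. For unweighted matching, our bounds leave a factor $\sqrt{\log n}$ in the location of the threshold.

## A Further related work

**Predictions and spending plans.** Recent work on selecting several items uses explicit predictions in random order (Beyhaghi et al., 2026; Yuan et al., 2026). Adjusting prices to follow a consumption plan is an established idea (Balseiro et al., 2023; Stradi et al., 2025), where the plan is supplied or computed from samples. Our policy recovers its plan online from signal times. Exponential prices go back to Awerbuch et al. (1993) and Aspnes et al. (1997).

**Statistical tools.** Recovering a distribution from uniformly shortened observations is known as multiplicative censoring (Vardi, 1989). It is closely tied to monotone density estimation (Grenander, 1956), where cube-root rates are classical. Lemma 1 is a one-sided, online form of this inversion. The logarithmic cost of false alarms is familiar from change detection (Lorden, 1971).

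**Hard instances.** The value distribution in Theorem 6 is the standard one from online search and booking (El-Yaniv et al., 2001; Ball & Queyranne, 2009). The pairing in Theorem 8 adapts an idea from carpool lower bounds (Ajtai et al., 1998).

## B Omitted proofs from Section 3

### B.1 Load balancing

*Proof of Corollary 3.* The signalling schedule uses at most $n$ machines, so Lemma 1 applies with $B_j=B$. Let $W:=16\delta B$ and
$$\pi_{tj}:=\exp\Big(\big(L_j(t-1)-e^{2\delta}\widehat C_j(t-1)\big)/W\Big).$$
Assign each job to a machine minimizing price times size, so that $\pi_t\cdot a_t\le\pi_t\cdot a_t^\star$.

Put $D_j:=L_j-e^{2\delta}C_j$ and $\Phi:=W\sum_je^{D_j/W}$. On the event (4), every point between $D_j(t-1)$ and $D_j(t)$ is within $8e^{2\delta}\xi B\le\delta W$ of the numerator in $\pi_{tj}$. As in Theorem 2,
$$\Phi(t)-\Phi(t-1)\le e^\delta\,\pi_t\cdot a_t-e^{-\delta}e^{2\delta}\,\p\pi_t\cdot a_t^\star\le0.$$
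Hence $\Phi(n)\le Wm$, and $L_j(n)\le e^{2\delta}B+W\ln m$ for every $j$. □

### B.2 Selection

*Proof of Theorem 4.* Put $\eta:=7\xi B$ and assume (4). We describe a virtual policy that ignores the capacity. The actual policy keeps its first $B$ acceptances.

The policy runs in epochs. Within an epoch, let $d$ be the number of accepted items minus the number of optimal items. Differences of $\widehat C$ give an estimate $\hat d$ with $|\hat d-d|\le2\eta$.

A *test* with threshold $z$ accepts exactly the items of value at least $z$, and ends as soon as $|\hat d|>2\eta$. The first epoch tests $z=1$. If at most $B$ items have an option, this epoch never ends and the policy is optimal. Otherwise, let $v^\star$ be the least value in the optimum, and note that $\mathrm{OPT}\ge B$.

*Tests.* If $z\le v^\star$, all errors of the test are false acceptances. If $z>v^\star$, all are false rejections. A test therefore makes $|d|\le4\eta+1$ errors. If it ends, the sign of $\hat d$ reveals whether $z\le v^\star$.

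After the first test, run $k:=\lceil\log_2(U/\xi)\rceil$ bisection tests, starting from the interval $[1,U+1)$. If they all end, we know that $z_-\le v^\star<z_+$ with $z_+-z_-\le\xi$.

*Final epoch.* Use threshold $z_-$ when $\hat d<0$, and $z_+$ otherwise. Then $d$ increases only when $d<2\eta$, and decreases only when $d\ge-2\eta$. So $|d|\le2\eta+1$ throughout. Every misclassified item in this epoch has value in $[z_-,z_+)$. Pairing false rejections with false acceptances bounds the epoch's loss by $\xi B+U(2\eta+1)$.

*Total loss.* Let $M:=(k+2)(4\eta+1)$. The virtual policy loses at most $\xi B+UM$ and accepts at most $B+M$ items. Truncating to $B$ items costs at most $UM$ more. Finally, $M=O(\xi B\log(U/\xi))$, and (4) fails with probability at most $1/n\le\xi$. □

## C Omitted proofs from Section 4

### C.1 The Poisson model

*Proof of Lemma 5.* For $i>t_0$ and $s$ in the zone, define
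$$r_i:=(t_0/i)^\alpha,\qquad h_s:=\frac{s^\alpha-(s-1)^\alpha}{t_0^\alpha},\qquad K:=\sum_{\text{tail items }i}r_i.$$
Item $i$ signals *early*, meaning by time $t_0$, with probability $r_i$. It signals at a zone time $s\le i$ with probability $r_ih_s$.

We have $t_0\ge n/2$ and $r_i\ge(1-\frac1{2\alpha})^\alpha\ge\frac12$. Consequently, $K\ge F/2$ and $h_s\le(\alpha/t_0)(n/t_0)^\alpha\le4/\Lambda$. A zone item has $1-r_i\le2p$.

For large $\Lambda$, a tail item lies at least $\Lambda/5$ beyond the zone. It signals after the zone with probability at least $1-e^{-1/5}>1/6$. Conditional on not signalling in the zone, its probability of signalling early thus lies in $[1/2,5/6]$.

*Step 1: Early signals.* Given their number, the early signal times are i.i.d. with distribution function $(s/t_0)^\alpha$. It suffices to decouple this number from the zone signals.

Condition on which items signal in the zone, and when. Let $z$ be the number of such items, so that $\mathbb Ez\le4Bp$. For each tail item, take an independent Bernoulli variable $Y_i$ with the conditional early probability above. The actual early count is distributed as
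$$B-F+\sum_{\text{tail items }i}Y_i, \tag{6}$$
less the contributions of those $z$ items. The removed amount lies in $[0,z]$ and is independent of the remaining sum.

A sum of independent Bernoulli variables with variance $\sigma^2$ is unimodal, with largest point mass $O(1/(1+\sigma))$. Shifting it by one therefore changes its law by $O(1/(1+\sigma))$ in total variation. If $z\le F/2$, replacing the early count by (6) costs $O(z/\sqrt{1+F})$. If $z>F/2$, that bound is trivial. The average cost is $O(Bp/\sqrt{1+F})$, and the law of (6) depends only on $B$ and the tail items.

*Step 2: Zone signals.* Each item contributes at most one signal to the zone, with probability at most $4p$. Replace its contribution by a Poisson process with the same mean measure. This costs at most $(4p)^2$ per item (Le Cam, 1960). The mean at time $s$ is now
$$h_s\Big(K+\sum_{\text{zone items }i\ge s}r_i\Big).$$
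Replacing these $r_i$ by 1 increases the total mean by at most $B\cdot2p\cdot4p$, which also bounds the change in total variation. □

### C.2 Selection

*Proof of Theorem 6.* In both parts, $B\le\Lambda^{4/7}$ for large $\Lambda$. Set
$$\Delta:=B-\lfloor B\Lambda^{-0.1}\rfloor\ \text{ in part 1},\qquad \Delta:=\big\lfloor(B\Lambda\ln\Lambda)^{1/3}/10\big\rfloor\ \text{ in part 2},$$
and let $F:=B-\Delta$. For large $\Lambda$, both choices satisfy
$$1\le\Delta\le B,\qquad 1+F\ge B\Lambda^{-0.1},\qquad \Delta^3\le B\Lambda\ln\Lambda/800. \tag{7}$$

*Step 1: The instance.* Fix an integer $M\ge2$, and let $v_k:=U^{(k-1)/M}$ for $k\in[M]$. The zone consists of $M$ phases. Each phase has $R:=\lfloor\Lambda^{0.6}/(M\Delta)\rfloor$ blocks of $\Delta$ positions, and $R\ge\Lambda^{0.02}$ for large $\Lambda$.

Draw a phase $J$ with $\mathbb P[J\ge k]=1/v_k$, and a uniform block $\tau$ in that phase. Through the end of block $\tau$, the items in phase $k$ have value $v_k$. The last $F$ items of the sequence have value $U$. No other item has an option.

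The optimum takes block $\tau$ and the last $F$ items. An arbitrarily small increasing perturbation of the zone values makes it unique. We have
$$\mathbb E[\mathrm{OPT}]=FU+\Delta c_M,\qquad c_M:=\mathbb Ev_J=1+(M-1)(1-U^{-1/M}).$$

Fix a deterministic policy. Let $G_\tau\le U\Delta$ be the total value of its first $\Delta$ acceptances through block $\tau$. Any further acceptance in the zone displaces an item of value $U$. Hence $\mathrm{ALG}\le FU+G_\tau$.

*Step 2: Likelihood ratios.* Since $p\le\Lambda^{-0.4}$, the error in Lemma 5 is $o(1)$ by (7). Passing to the Poisson model changes $\mathbb EG_\tau$ by $o(\Delta)$.

Let $\mathbb Q$ be a reference law with the same early signals, in which all blocks are offered and the Poisson means are $h_s(K+\Delta)$ throughout the zone. For a given $\tau$, the observations through block $\tau$ have a density $Z_\tau$ with respect to $\mathbb Q$. Since $b(s)=\Delta$ before that block, $Z_\tau$ depends only on the counts inside it.

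Under $\mathbb Q$, the variables $Z_\tau$ are thus independent with mean 1. Using $K+\Delta\ge B/2$ and (7),
$$\mathbb E_{\mathbb Q}Z_\tau^2=\exp\Big(\sum_{s\in\tau}\frac{h_s(\Delta-b(s))^2}{K+\Delta}\Big)\le\exp\Big(\frac{8\Delta^3}{B\Lambda}\Big)\le\Lambda^{0.01}.$$
Their average $\overline Z_k$ over phase $k$ therefore satisfies
$$\mathbb E_{\mathbb Q}|\overline Z_k-1|\le\sqrt{\Lambda^{0.01}/R}=o(1).$$

*Step 3: The payoff.* Under $\mathbb Q$, let $G^{(k)}$ be the value of the first $\Delta$ acceptances through phase $k$. For $\tau$ in phase $k$ we have $G_\tau\le G^{(k)}$. In the Poisson model, it follows that
$$\mathbb EG_\tau\le\sum_k\mathbb P[J=k]\,\mathbb E_{\mathbb Q}\big[\overline Z_kG^{(k)}\big]\le\mathbb E_{\mathbb Q}\sum_k\mathbb P[J=k]\,G^{(k)}+o(\Delta).$$
An acceptance in phase $k$ contributes $v_k\,\mathbb P[J\ge k]=1$ to the last sum, so that sum is at most $\Delta$. The error terms are uniform over policies, and the bound extends to randomized policies by averaging. Thus
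$$\rho_{\rm sel}\le\frac{FU+(1+o(1))\Delta}{FU+c_M\Delta}.$$

Taking $M=2$ proves part 2. In part 1, we have $F=o(\Delta)$, and $c_M\to1+\ln U$ as $M\to\infty$. This gives $\limsup\rho_{\rm sel}\le1/(1+\ln U)$.

For the reverse inequality, use the classical rule without signals. Draw $z\in[1,U]$ with $\mathbb P[z\le v]=(1+\ln v)/(1+\ln U)$, and accept the first $B$ items of value at least $z$. This earns at least $z$ times the number of optimal items of value at least $z$. Since $\mathbb E[z\,\mathbb 1\{z\le v\}]=v/(1+\ln U)$, the ratio is at least $1/(1+\ln U)$. □

### C.3 Matching

*Proof of Theorem 8.* Set
$$\Delta:=\lfloor(B\Lambda)^{1/3}/4\rfloor,\qquad R:=\lfloor B/(2\Delta)\rfloor,\qquad m:=8R,\qquad F:=B-R\Delta.$$
Then $R\ge2$, $B\le4R\Delta$ and $F\ge B/2$. Moreover, $R=\Theta((B^2/\Lambda)^{1/3})=O(\Lambda^{1/21})$.

*Step 1: The instance.* The zone begins with $R$ rounds. Let $H_j$ be the number of batches that resource $j$ has won so far. In each round, sort the resources by $H_j$, breaking ties by index, and pair consecutive ones.

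Each pair in turn is offered a batch of $\Delta$ items, each of which can use either resource. An independent fair coin decides which resource *wins* the batch. The designated optimum assigns the whole batch to the winner.

After the rounds, resource $j$ is offered $\Delta(R-H_j)$ items that can use only $j$. This completes the zone, whose length is $T=mR\Delta$. Each resource also has $F$ such private items at fixed tail positions. No other item has an option. These items fit in the zone and the tail because $mB=O(\Lambda^{13/21})$. The optimum fills every resource, so $\mathrm{OPT}=mB$.

Apply Lemma 5 to all resources, conditional on the coins. The total error is
$$O(m^2B^{3/2}/\Lambda)=O(\Lambda^{-1/21}). \tag{8}$$
We work in the Poisson model until the end of the proof.

*Step 2: Loss equals discrepancy.* Fix a deterministic policy, and let $L_j$ count the batch items it assigns to $j$. Its final value is at most
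$$\sum_j\min\{B,\ L_j+B-\Delta H_j\}.$$
Counting each rejected batch item towards the first resource of its pair can only increase this bound, so we do so. With $D_j:=L_j-\Delta H_j$, we then have $\sum_jD_j=0$, and the loss is at least $\frac12\sum_j|D_j|$.

*Step 3: The winner is hidden.* Consider a batch for the pair $(j,j')$. Put $\sigma=1$ if $j$ wins and $\sigma=-1$ otherwise.

For each resource, $b(s)$ equals $R\Delta$ minus the number of its optimal zone items before $s$. Hence $\sigma$ is independent of the earlier coins and of all observations before the batch. Condition on these.

During the batch, $\sigma$ affects only the Poisson means of $j$ and $j'$. It changes each by at most $h_s\Delta$, and each is at least $h_sK\ge h_sB/4$. Recall that
$$\mathrm{KL}(\mathrm{Poi}(\mu)\,\|\,\mathrm{Poi}(\mu'))\le(\mu-\mu')^2/\mu'.$$
The divergence between the two cases is therefore at most
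$$2\Delta\cdot\frac4\Lambda\cdot\frac{4\Delta^2}{B}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Suppose the policy gives $\Delta(1+u)/2$ of the batch items to $j$, where $u\in[-1,1]$. Then $\mathbb E[u\sigma]\le1/2$ under our conditioning.

*Step 4: Errors accumulate.* Let $Y_j$ be $H_j$ minus half the number of batches offered to $j$ so far, and let $\Psi:=\sum_jD_jY_j$. The batch changes $\Psi$ by
$$\frac\Delta2(u-\sigma)(Y_j-Y_{j'})+\frac\sigma2(D_j-D_{j'})+\frac\Delta2(u\sigma-1).$$
By Step 3, the conditional expectation of this change is at most $\frac\Delta2\big(|Y_j-Y_{j'}|-\frac12\big)$.

A round has $4R$ pairs. Because we pair consecutive resources, their gaps $|Y_j-Y_{j'}|$ sum to at most $R$. Each round thus decreases $\mathbb E\Psi$ by at least $\Delta R/2$. At the end,
$$\mathbb E\sum_j|D_j||Y_j|\ge\Delta R^2/2.$$

Each final $Y_j$ is a sum of $R$ independent fair steps $\pm1/2$. For $\kappa:=\sqrt{R\ln(8R)}$, Hoeffding's inequality gives $\mathbb P[|Y_j|>\kappa]\le2/(8R)^2$. We always have $|D_j||Y_j|\le\Delta R^2/2$. Therefore
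$$\frac{\Delta R^2}2\le\kappa\,\mathbb E\sum_j|D_j|+\frac{\Delta R}8.$$

The expected loss is thus at least $\Delta R^2/(8\kappa)$. Since $mB\le32\Delta R^2$, the relative loss is at least $1/(256\kappa)$. This is $\Omega(\Lambda^{-1/42}/\sqrt{\ln\Lambda})$, which dominates the error (8). The relative loss under the true signals is therefore $\Omega(1/\sqrt{R\ln\Lambda})$, and averaging extends the bound to randomized policies. □
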